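# A Short Convergence Proof for the Surrogate Constraint Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorems of Yang and Murty for the basic, sequential, and parallel surrogate constraint methods are derived from one inequality. The system of linear inequalities is assumed feasible, and the relaxation parameter is fixed in (0, 2). Applied at a feasible point, the inequality gives finite termination within any positive tolerance, provided that the parallel method gives its violated subsystems weights bounded away from zero. Applied at a cluster point, it shows that the iterates converge whatever the weights. The limit is feasible when the weights of the violated constraints are also bounded away from zero.

**Key Words.** Linear inequalities, surrogate constraints, projection methods, Fejér monotonicity, finite termination.

## 1. Introduction

This paper concerns iterative methods for a feasible system of $m$ inequalities in $n$ unknowns,

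$$Ax\le b. \tag{1}$$

Yang and Murty (Ref. 1) proposed to combine several violated constraints into one surrogate constraint and to project on its boundary. They gave a basic, a sequential, and a parallel version. For each, they showed that the iterates are Fejér-monotone, that the largest violation tends to zero under a lower bound on the weights, and that a positive tolerance is met in a bounded number of iterations. The versions are treated separately, with the help of results from Refs. 2–5.

One approach to such theorems goes back to Agmon (Ref. 2) and to Motzkin and Schoenberg (Ref. 3). It shows first that the violations tend to zero, then that the cluster points are feasible, and finally that the sequence converges. General accounts are given by Bauschke and Borwein (Ref. 6) and Cegielski (Ref. 7). Kiwiel (Ref. 8) developed a general theory of surrogate projection methods.

A second approach, due to Aharoni and Censor (Ref. 9), establishes convergence first and identifies the limit afterward; see also Refs. 10 and 11. The theorems of Refs. 9 and 11 concern relaxed averages of projections or of similar operators. They do not apply directly here, because a surrogate step can be much longer than any such average of the projections on the individual constraints.

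In this paper, we follow the second order of reasoning and find that it needs only one inequality. The idea is to keep a term of the classical distance estimate that is usually discarded. The estimate then holds at infeasible points too, and near any point the retained term is dominated by a summable sequence. All three methods are handled at once, and no lemma of Ref. 1 is assumed. Section 4 says which parts are classical and where the simplification lies.

## 2. Notation and Assumptions

As in Ref. 1, the rows $A_i$ of $A$ are scaled to Euclidean norm 1. Points are column vectors, and weights are row vectors. We write:

- $r(x)=Ax-b$, with components $r_i(x)$;
- $\phi(x)=\max\{0,r_1(x),\dots,r_m(x)\}$, the largest violation;
- $K=\{x:r(x)\le0\}$, assumed nonempty throughout;
- $K_\epsilon=\{x:\phi(x)\le\epsilon\}$, for a tolerance $\epsilon\ge0$;
- $x^0$ for the starting point, and $R$ for its distance from $K$;
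- $J_1,\dots,J_p$ for a partition of $\{1,\dots,m\}$ into nonempty subsystems;
- $\lambda$ for a fixed relaxation parameter, $0<\lambda<2$.

Integrality is needed only to express $R$ in terms of the size of the data. Suppose that (1) was obtained by scaling an integer system of binary length $L$. Let $\Delta$ be the product of $1+|a|$ over all its coefficients and right-hand sides $a$. Ref. 1 does not fix the encoding, and we use only the property $2^L\ge2n\Delta$. This holds for the usual encoding, in which $a$ occupies $1+\lceil\log_2(1+|a|)\rceil$ bits. It also holds for the convention $L=\log_2(2mn\Delta)$.

The next bound is of a well-known type (Ref. 5). A proof is included for completeness.

**Lemma 2.1.** For integer data, $K$ contains a point $z$ with $\|z\|\le\Delta\le2^{L-1}/n$.

**Proof.** Let $z$ be the shortest vector in $K$; we may suppose $z\ne0$. It lies in the span of the rows that are tight at $z$. Otherwise, a small move toward its projection on that span would shorten it without leaving $K$.

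Choose tight rows of the integer system forming a basis of this span, and write their equations as $Bz=c$. Then $G=BB^T$ is a positive-definite integer matrix, so $\det G\ge1$. Also, $z=B^TG^{-1}c$, so $\|z\|^2=c^TG^{-1}c$. Therefore,

$$1+\|z\|^2\le(1+c^TG^{-1}c)\det G=\det(G+cc^T)\le\prod_i\big(\|B_i\|^2+c_i^2\big)\le\Delta^2 .$$

The middle inequality is Hadamard's: the determinant of a positive-definite matrix is at most the product of its diagonal entries. □

## 3. Surrogate Constraint Methods

Call constraint $i$ *violated* at $x$ if $r_i(x)>\epsilon$. The three methods share the following step.

**Step $k+1$.** For each subsystem $t$ containing a constraint violated at $x^k$, choose a weight vector $\pi^t\in\mathbb R^m$. Its entries are nonnegative, sum to 1, and vanish outside the violated constraints of $J_t$. Put

$$u^t=\frac{\pi^t r(x^k)}{\|\pi^tA\|^2}\,\pi^t. \tag{2}$$

For the other subsystems, put $\pi^t=u^t=0$. Choose $\tau_1,\dots,\tau_p\ge0$ with sum 1, and set

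$$y^k=\sum_t\tau_tu^t,\qquad x^{k+1}=x^k-\lambda(y^kA)^T. \tag{3}$$

The weights $\pi^t$ and $\tau_t$ may change with $k$. The denominator in (2) is nonzero, because $\pi^tA(x^k-z)\ge\pi^tr(x^k)>0$ for $z\in K$. The point $x^k-(u^tA)^T$ is the projection of $x^k$ on the surrogate hyperplane $\pi^tAx=\pi^tb$. Once $K_\epsilon$ is reached the sequence is constant, so we always regard it as infinite.

The methods of Ref. 1 are the following cases.

- *Basic method:* $p=1$.
- *Sequential method:* $\tau_t=1$ for one index $t$, which runs cyclically through $1,\dots,p$. One such run is a major cycle.
- *Parallel method:* $\tau_t\ge\sigma$ whenever $J_t$ contains a violated constraint, for a fixed $\sigma>0$. Equal weights give $\sigma=1/p$.

For the first two methods, put $\sigma=1$. A step *uses* subsystem $t$ if $\tau_t>0$ and $\pi^t\ne0$; in all three methods, this implies $\tau_t\ge\sigma$. The standing assumption of Ref. 1 on the weights gives, for a fixed $\gamma>0$,

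$$\pi^t_i\ge\gamma,\qquad\text{for every violated } i\in J_t. \tag{4}$$

We invoke (4) only where it is stated.

**Convergence Results.** Put $g_k=y^kr(x^k)$. Note that $y^k\ge0$, and that $y^k_i>0$ only if $r_i(x^k)>0$.

**Lemma 3.1.** For any choice of the weights,

$$g_k\ge\sum_t\tau_t\big(\pi^tr(x^k)\big)^2, \tag{5}$$

and, for every $z\in\mathbb R^n$,

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\lambda(2-\lambda)g_k+2\lambda\,y^kr(z). \tag{6}$$

**Proof.** An average of unit vectors has norm at most 1, so $\|\pi^tA\|\le1$. Hence, (2) gives

$$\|u^tA\|^2=u^tr(x^k)\ge\big(\pi^tr(x^k)\big)^2,$$

which is also true when $\pi^t=0$. Averaging with the weights $\tau_t$ gives (5), as well as

$$g_k-\|y^kA\|^2=\sum_t\tau_t\|u^tA-y^kA\|^2\ge0.$$

Since $y^kA(x^k-z)=g_k-y^kr(z)$, we have

$$\|x^{k+1}-z\|^2=\|x^k-z\|^2-2\lambda\big(g_k-y^kr(z)\big)+\lambda^2\|y^kA\|^2,$$

and (6) follows. □

**Theorem 3.1.** For any choice of the weights and any $z\in K$, we have $\|x^{k+1}-z\|\le\|x^k-z\|$. The inequality is strict if the step uses a subsystem, and so whenever $x^{k+1}\ne x^k$. Moreover,

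$$\sum_{k\ge0}g_k\le\frac{R^2}{\lambda(2-\lambda)}. \tag{7}$$

**Proof.** For $z\in K$, the last term of (6) is nonpositive. By (5), $g_k\ge0$, with strict inequality if a subsystem is used. For (7), take the point $z\in K$ nearest to $x^0$ and sum (6) over $k$. □

**Theorem 3.2.** Let $\epsilon=0$.

(i) For any choice of the weights, the sequence $\{x^k\}$ converges.

(ii) In each of the three methods, if (4) holds, the limit belongs to $K$. In particular, $\phi(x^k)\to0$.

**Proof.** (i) The sequence is bounded by Theorem 3.1. Let $z$ be a cluster point, feasible or not. Choose $\rho>0$ such that, for every $i$,

$$r_i(z)\le2r_i(x),\qquad\text{whenever }\|x-z\|<\rho\text{ and }r_i(x)>0.$$

This is automatic if $r_i(z)\le0$, and is possible by continuity if $r_i(z)>0$. Thus, $\|x^k-z\|<\rho$ implies $y^kr(z)\le2g_k$. The numbers $h_k=\min\{\|x^k-z\|^2,\rho^2\}$ therefore satisfy

$$h_{k+1}\le h_k+4\lambda g_k,\qquad\text{for all }k,$$

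by (6) when $h_k<\rho^2$, and trivially when $h_k=\rho^2$. So, the sequence

$$h_k+4\lambda\sum_{j\ge k}g_j$$

is nonincreasing. By (7) and the choice of $z$, it has a subsequence tending to zero. Hence, $h_k\to0$, that is, $x^k\to z$.

(ii) Suppose that $r_i(z)>0$. Then constraint $i$ is violated for all large $k$, so its subsystem is used infinitely often. At those steps, for large $k$, (4) and (5) give

$$g_k\ge\sigma\gamma^2r_i(x^k)^2.$$

The right-hand side has a positive limit, which contradicts (7). □

**Theorem 3.3.** Let $\epsilon>0$, and put

$$N=\frac{R^2}{\sigma\lambda(2-\lambda)\epsilon^2}.$$

For any choice of the vectors $\pi^t$, the basic and parallel methods reach $K_\epsilon$ within $N$ steps, and the sequential method within $N$ major cycles. If the data are integer and $x^0=0$, then

$$N\le\frac{2^{2L-2}}{\sigma n^2\lambda(2-\lambda)\epsilon^2}. \tag{8}$$

**Proof.** A step that uses subsystem $t$ has $\pi^tr(x^k)>\epsilon$, so $g_k>\sigma\epsilon^2$ by (5). By (7), there are at most $N$ such steps.

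Every basic or parallel step that starts outside $K_\epsilon$ is one of them. Every major cycle that starts outside $K_\epsilon$ contains one, since otherwise the point would stay fixed and a violated subsystem would be used in its turn. Finally, (8) follows from Lemma 2.1. □

The final pass, which only confirms that no constraint is violated, is not counted.

## 4. Comparisons with Earlier Proofs

For $j=1,2,3$, our Theorem $3.j$ covers Theorems $3.j$, $4.j$, and $5.j$ of Ref. 1. The iteration bounds stated there are

$$\frac{m^2\,2^{2L-2}}{n\lambda(2-\lambda)\epsilon^2}\qquad\text{and}\qquad\frac{m^3\,2^{2L-2}}{n\lambda(2-\lambda)\epsilon^2}.$$

The first is for the basic and sequential methods. The second is for the parallel method with $\tau_t=1/p$. Since $p\le m$, the bound (8) is smaller by a factor of at least $m^2n$ in each case.

Two hypotheses left implicit in Ref. 1 have been made explicit, and neither can simply be dropped.

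First, a bound in terms of $L$ requires a restriction on the starting point, such as $x^0=0$. For the single constraint $x\le0$, with $\lambda=1/2$ and $x^0>0$, the iterates are $2^{-k}x^0$ until the tolerance is met. The number of steps is thus unbounded in $x^0$. For a general starting point, Theorem 3.3 applies with $R\le\|x^0\|+2^{L-1}/n$.

Second, if the $\tau_t$ vary with $k$, their positivity alone does not suffice in Theorem 5.2 of Ref. 1. Take the subsystems $x_1\le0$ and $x_2\le0$, with

$$\epsilon=0,\qquad\lambda=1,\qquad x^0=(1,1)^T,\qquad\tau_2=2^{-k-2},\qquad\tau_1=1-\tau_2.$$

Then $x_2^k=\prod_{j<k}(1-2^{-j-2})\ge1/2$ for all $k$. Fixed positive weights are covered by Theorem 3.2, and Section 5 allows more general ones.

Lemma 3.1 with $z\in K$ is the classical estimate for relaxed projections (Refs. 2, 3, and 6). Summing such an estimate to count steps is also classical; see the account of Ridgway's perceptron argument in Ref. 12. For Theorems 3.1 and 3.3, we have only merged the three cases and removed unnecessary estimates and limit arguments. We claim no new idea there.

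The simplification lies in Theorem 3.2. For the sequential method, the usual route has four stages:

1. The step lengths tend to zero.
2. The violation of the subsystem just visited tends to zero.
3. These two facts are combined over a major cycle to control all the violations at one and the same iterate.
4. A convergence lemma for Fejér-monotone sequences is applied.

The third stage is passed over in Ref. 1, and the lemma for the fourth is quoted from Ref. 4. Our proof needs no limit for the step lengths, no comparison of the iterates within a cycle, and no separate Fejér lemma. It substitutes a cluster point into (6), after which feasibility is checked at a single limit point. For the basic method alone under (4), the first and third stages are not needed, and the usual route is about as short as ours.

The order of the two parts of Theorem 3.2 is taken from Aharoni and Censor (Ref. 9). Absorbing summable errors into a monotone sequence is the standard quasi-Fejér device (Ref. 13). Localized forms of Fejér monotonicity are studied in Ref. 14. What we add is the local bound $y^kr(z)\le2g_k$, which does not involve the size of the weights or the length of the step. For comparison, the recent analysis of extrapolated steps in Ref. 15 treats a much wider class of operators, but assumes either an intermittency condition on the weights or a feasible set with interior points. Theorem 3.2(i) needs neither.

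## 5. Extensions to General Weights

Theorem 3.2(i) imposes no lower bound on the weights and no order on the subsystems. The argument for part (ii) therefore gives more at no extra cost.

**Theorem 5.1.** Let $\epsilon=0$, let the weights in (2) and (3) be arbitrary, and let $z$ be the limit of $\{x^k\}$. If $i\in J_t$ and $r_i(z)>0$, then the sum of $\tau_t(\pi^t_i)^2$ over all steps is finite.

**Proof.** For large $k$, we have $r_i(x^k)\ge r_i(z)/2$. Hence, (5) gives $g_k\ge\tau_t(\pi^t_i)^2r_i(z)^2/4$. Now apply (7). □

Under (4), the limit is consequently feasible as soon as, for each $t$, the sum of $\tau_t$ over all steps diverges. This includes the sequential method run in any order that visits each subsystem infinitely often.

The same conclusion holds when $\pi^t_i$ is proportional to the violation $r_i(x^k)$. This rule is suggested in Ref. 1, although it need not satisfy (4). If $r_i(z)>0$, it keeps $\pi^t_i$ away from zero for large $k$, because all the violations are bounded.

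Divergence conditions of this kind appear in Refs. 9–11, and Ref. 8 also proves convergence under weak conditions on the weights. We have not compared Theorem 5.1 with the full text of Ref. 8, and we claim no priority for its statement.
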